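# The Price of Imputed Labels: Sharp Limits on Structurally Aware Model Selection with a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structurally aware model selection imputes labels from a fitted mixture, compares each imputed component with its parametric counterpart, and ignores discrepancies below a cutoff. Prior knowledge of misspecification, however, concerns the true components. We determine how much imputation can enlarge the discrepancy for univariate Gaussian mixtures and the Gaussian-kernel maximum mean discrepancy.

Suppose each true component is within $\epsilon$ of its Gaussian, and let $\epsilon\to0$ at fixed bandwidth. At a fixed mixture of two or more distinct components, the worst-case imputed discrepancy is $\exp[-\{c_1+o(1)\}\log^{1/2}(1/\epsilon)]$. The constant $c_1$ is explicit, and is proportional to the distance from the real axis to the nearest complex zero of the mixture density. Over all mixtures with a given common variance and weights bounded below, the worst case is $\exp[-\{c_2+o(1)\}\log^{1/3}(1/\epsilon)]$, with $c_2$ also explicit. Both rates hold for the true parameters and for the best possible fit, so no estimator gives a bound polynomial in $\epsilon$. We also construct two-component distributions on which, at every large bandwidth, the criterion with maximum likelihood fits asymptotically misses the true number of components for all cutoffs at once.

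## 1. Introduction

Mixture models are widely used to count subpopulations, such as cell types. The component family is rarely correct, and likelihood-based methods tend to respond by adding components as the sample grows (Cai, Campbell and Broderick, 2021). Miller and Dunson (2019) address this by tolerating some discrepancy between the data and the whole mixture. Li and Huggins (2024) instead give each component its own tolerance. They prove consistency for several discrepancies, including the Kullback–Leibler divergence and the maximum mean discrepancy (MMD).

Their theorem assumes that the *imputed* components are close to the model, and they ask whether closeness of the *true* components is enough. For the MMD, their Proposition 4 gives an answer under a uniform bound on the ratio of fitted to true label probabilities. The resulting cutoff contains an additive term that the MMD between the true components and the model does not control. The later work of Li et al. (2026) defines misspecification through the imputed components, so its consistency theorem bypasses the question.

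Imputation reweights a distribution by Bayes' rule. Such reweighting is locally Lipschitz, under regularity conditions, in total variation and in Wasserstein-type distances (Sprungk, 2020; Garbuno-Iñigo et al., 2023). One might therefore expect a linear or Hölder bound for the MMD.

In this paper we show that no such bound exists for the Gaussian kernel, and we find the bound that replaces it. For univariate Gaussian mixtures we obtain the leading constant in the exponent, both at a fixed mixture and uniformly over common-variance mixtures with weights bounded below. The upper bounds need no ratio, density or tail assumption on the true components. The lower bounds hold however the model is fitted. We then show that, when the bandwidth is large, imputation can make the criterion inconsistent for every cutoff.

The closest analytic precedent is the root-exponential decay of the Hermite coefficients of a function with complex poles (Hille, 1940; Boyd, 1984; Wang and Zhang, 2023). Our lower bounds use the residue calculation of that literature. The further work lies in bounding every probability distribution in an MMD ball, letting the poles move, and ruling out compensation by the fit.

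## 2. Setting and Motivation

Let $\Theta^{(K)}$ be the set of parameters $\theta=(\pi_k,\mu_k,\sigma_k)_{k\le K}$ with positive weights summing to one and positive variances. Write $F_k=\mathcal N(\mu_k,\sigma_k^2)$ and $G_\theta=\sum_k\pi_kF_k$, with densities $f_k$ and $g$. The label probabilities are $w_k=\pi_kf_k/g$. The symbol $\pi$ without a subscript is the usual constant.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K(x,y)=\exp\{-(x-y)^2/(2\ell^2)\}$. For a finite signed measure $\nu$, put $\hat\nu(\xi)=\int e^{i\xi x}\,d\nu$ and

$$
\|\nu\|=\sup_{\|h\|_{\mathcal H}\le1}\Big|\int h\,d\nu\Big|,\qquad\text{so that}\qquad
\|\nu\|^2=\iint\mathcal K\,d\nu\,d\nu=E|\hat\nu(Z/\ell)|^2, \tag{1}
$$

where $Z\sim\mathcal N(0,1)$. The MMD between $P$ and $F$ is $\|P-F\|$ (Sriperumbudur et al., 2010).

For each $K$, the method of Li and Huggins fits a mixture to $N$ observations and draws their labels from the fitted label probabilities. It then minimizes

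$$
\mathcal R_K=\sum_{k=1}^K N_k\max(0,\hat D_k-\rho)+\lambda K. \tag{2}
$$

Here $N_k$ counts the observations labelled $k$, and we take $\hat D_k$ to be the MMD between their empirical distribution and the $k$th fitted component.

If the data have law $P$ and the fit converges to $\theta$, the imputed weights and components converge to $\tilde\pi_k=\int w_k\,dP$ and $\tilde P_k=w_kP/\tilde\pi_k$. Define

$$
M(\theta,P)=\max_k\|\tilde P_k-F_k\|.
$$

Their Assumption 3(b) requires $M<\rho$ for the limiting fit with the true number $K_o$ of components.

The distributions whose true components are within $\epsilon$ of the model form the class

$$
\mathcal P(\theta,\epsilon)=\Big\{\sum_k\pi_kP_k:\ P_k\text{ is a probability measure with }\|P_k-F_k\|\le\epsilon\Big\}.
$$

We study

$$
\overline\omega(\theta,\epsilon)=\sup_{P\in\mathcal P(\theta,\epsilon)}M(\theta,P),\qquad
\underline\omega(\theta,\epsilon)=\sup_{P\in\mathcal P(\theta,\epsilon)}\ \inf_{\vartheta\in\Theta^{(K)}}M(\vartheta,P).
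$$

Any cutoff above $\overline\omega$ satisfies Assumption 3(b) on this class when the fit recovers $\theta$. Any cutoff below $\underline\omega$ violates it somewhere in the class, whichever estimator is used. Clearly $\underline\omega\le\overline\omega$.

A toy example suggests why both can be much larger than $\epsilon$. Let $\theta_m$ be the parameter of $\frac12\mathcal N(0,1)+\frac12\mathcal N(2m,1)$, and multiply the first density by $1+\sin Tx$. This moves that component by only $e^{-cT^2}$ in MMD. Imputation then multiplies the perturbation by a logistic function, whose poles lie at distance $\pi/(2m)$ from the real axis. The spectrum of such a function decays only exponentially. A fraction of roughly $e^{-\pi T/(2m)}$ of the oscillation is therefore moved to low frequencies, where the kernel detects it.

## 3. Sharp Bounds on the Component-level Discrepancy

### 3.1 A Fixed Mixture

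Two quantities determine the answer. The first is

$$
T_\sigma(\epsilon)=\left\{\frac{2\log(1/\epsilon)}{\sigma^2\,\tau\operatorname{artanh}\tau}\right\}^{1/2},\qquad \tau=\frac{\ell}{(\ell^2+2\sigma^2)^{1/2}}. \tag{3}
$$

It is the frequency up to which an MMD ball of radius $\epsilon$ around $\mathcal N(\mu,\sigma^2)$ determines the characteristic function.

The second is

$$
a(\theta)=\min\{|\operatorname{Im}z|:\ z\in\mathbb C,\ g(z)=0\}.
$$

It is positive and finite for two or more distinct components (Lemma 1). For two components with common variance, $a(\theta)=\pi\sigma^2/|\mu_1-\mu_2|$.

**Theorem 1.** *Fix $\ell$ and a parameter $\theta$ with $K\ge2$ distinct components, and let $\sigma=\max_k\sigma_k$. As $\epsilon\to0$, both $\overline\omega(\theta,\epsilon)$ and $\underline\omega(\theta,\epsilon)$ equal*

$$
\exp\big[-\{1+o(1)\}\,a(\theta)\,T_\sigma(\epsilon)\big].
$$

In particular, $\underline\omega(\theta,\epsilon)/\epsilon^\alpha\to\infty$ for every $\alpha>0$, at every such mixture.

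The proof has three parts. First, positivity of $P_k$ forces $P_k-F_k$ to have almost no spectrum below $T_\sigma(\epsilon)$, which bounds its integrals against analytic functions. Second, a Hermite function perturbation attains this frequency, and a zero of $g$ exposes it. Third, refitting cannot hide the effect. Identifiability fixes the means and variances, and any change of weights raises some label probability everywhere, which a nonnegative test function detects.

### 3.2 Unknown Locations

A cutoff chosen in advance must cover all locations. Fix $\sigma>0$ and $p_0\in(0,1/2]$. Let $\mathcal S$ contain all parameters with distinct means, common variance $\sigma^2$ and weights at least $p_0$. Put

$$
\Omega(\epsilon)=\frac32\left\{\frac{\pi\sigma T_\sigma(\epsilon)}2\right\}^{2/3}
=\frac32\left\{\frac{\pi^2\log(1/\epsilon)}{2\tau\operatorname{artanh}\tau}\right\}^{1/3}.
$$

**Theorem 2.** *Fix $\ell$, $\sigma$ and $p_0$. As $\epsilon\to0$, both $\sup_{\theta\in\mathcal S}\overline\omega(\theta,\epsilon)$ and $\sup_{\theta\in\mathcal S}\underline\omega(\theta,\epsilon)$ equal*

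$$
\exp\big[-\{1+o(1)\}\,\Omega(\epsilon)\big].
$$

*Two equally weighted components attain this rate.*

For $\theta_m$, increasing $m$ moves the poles toward the real axis but lowers the density beneath them. The exponent is $m^2/2+\pi T/(2m)$, which is smallest at $m=(\pi T/2)^{1/3}$. The worst mixtures thus become *better* separated as $\epsilon\to0$.

### 3.3 Choice of Divergence

Other analytic kernels also admit no uniform Hölder bound.

**Proposition 1.** *Replace $\mathcal K$ by $\int e^{i\xi(x-y)}\Lambda(\xi)\,d\xi$, where $\Lambda$ is an even probability density. Suppose $\Lambda(\xi)\ge ce^{-C\xi^2}$ and $\int e^{c|\xi|}\Lambda(\xi)\,d\xi<\infty$ for some $c,C>0$. Then, for some $C'$ and all small $\epsilon$,*

$$
\sup_{\theta\in\mathcal S}\underline\omega(\theta,\epsilon)\ge\exp\{-C'\log^{2/3}(1/\epsilon)\}.
$$

This covers the Cauchy and inverse multiquadric kernels.

The Kullback–Leibler divergence behaves differently. If $\mathrm{KL}(P_k\mid F_k)\le\epsilon$ for all $k$, the chain rule and convexity give

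$$
\sum_k\tilde\pi_k\log\frac{\tilde\pi_k}{\pi_k}+\sum_k\tilde\pi_k\,\mathrm{KL}(\tilde P_k\mid F_k)=\mathrm{KL}(P\mid G_\theta)\le\epsilon .
$$

At a fixed $\theta$, the imputed divergences are therefore $O(\epsilon)$.

## 4. Consequences for Model Selection

### 4.1 A Cutoff Fixed in Advance

The penalty in (2) is meant to pick the smallest $K$ with zero loss. Define the population *zero-loss rule* to return the smallest $K$ whose limiting fit has $M\le\rho$.

In this subsection all fits have known variance $\sigma^2$. For $\theta\in\mathcal S$ with $K_o$ components and $P\in\mathcal P(\theta,\epsilon)$, the *gap* is the infimum of $\|P-G_\vartheta\|$ over such fits with fewer than $K_o$ components.

**Corollary 1.** *Fix $\delta\in(0,1)$. For all small $\epsilon$, the following hold over these pairs $(\theta,P)$.*

*(a) If the $K_o$-component fit is $\theta$, the zero-loss rule with $\rho=e^{-(1-\delta)\Omega(\epsilon)}$ is correct whenever the gap exceeds $\rho$.*

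*(b) Take any fitting method whose one-component fit matches the mean when it exists. No single cutoff makes the zero-loss rule correct whenever the gap exceeds $e^{-(1+\delta)\Omega(\epsilon)}$.*

*(c) The global rule, which returns the smallest $K$ with $\inf_\vartheta\|P-G_\vartheta\|\le\epsilon$, is correct whenever the gap exceeds $\epsilon$.*

The component-level rule thus needs a gap larger than every power of $\epsilon$, while the global rule needs only $\epsilon$.

### 4.2 An Example in Which Every Cutoff Fails

Corollary 1 does not cover data-dependent cutoffs. Moreover, (2) can select $K_o$ even when its loss is positive. The next example, with unknown variances, excludes both escapes.

**Theorem 3.** *Fix $m>0$ and an integer $J>4$. Let $\theta$ be the parameter of $\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$, and let $\Theta_0\subset\Theta^{(2)}$ be a compact set containing it. There is a distribution $P=\frac12P_1+\frac12P_2$, not depending on $\ell$, with the following properties.*

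*(a) Up to relabelling, $\theta$ uniquely maximizes $\int\log g_\vartheta\,dP$ over $\Theta_0$.*

*(b) As $\ell\to\infty$, for $k=1,2$ and with labels imputed from $\theta$,*

$$
\|P_k-F_k\|=O(\ell^{-J}),\qquad \inf_{F\ \mathrm{normal}}\|P-F\|\asymp\ell^{-4},\qquad \|\tilde P_k-F_k\|\asymp\ell^{-3}.
$$

*(c) Fit $K=1$ by maximum likelihood, and $K=2$ by maximum likelihood over $\Theta_0$. For every sufficiently large $\ell$, with probability tending to one as $N\to\infty$, no choice of $\rho\ge0$ and $\lambda>0$ makes $K=2$ minimize (2).*

The fit in this example is consistent, and the true misspecification is bounded by an arbitrarily high power of the gap. Yet each imputed component looks less Gaussian than the whole mixture does. The same proof applies to the unweighted loss of Li et al. (2026).

## 5. Practical Considerations

An MMD measured on expert-labelled subpopulations can greatly understate the cutoff that (2) needs. Calibration should therefore use imputed labels, as the accuracy-based calibration of Li and Huggins does. Theorem 3 shows that even this can fail when the bandwidth is large relative to the clusters.

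Our sharp rates are univariate, worst-case and asymptotic in $\epsilon$. We do not quantify the $o(1)$ terms or claim that typical data attain them. The lower bounds do not apply to the Kullback–Leibler criterion used in the experiments of Li and Huggins (2024).

## Appendix A. Technical Lemmas

### A.1 Notation and Standard Facts

Throughout, $\epsilon$ is small, $L=\log(1/\epsilon)$ and $T=T_\sigma(\epsilon)\asymp L^{1/2}$. Positive constants $c,C$ may change between lines and do not depend on $\epsilon$ or on the distribution in the MMD ball. Powers of $T$ are absorbed into $\epsilon^c$.

The space $\mathcal H$ consists of the real functions $h(x)=E\{e^{ixZ/\ell}u(Z)\}$, with $\|h\|_{\mathcal H}^2=E|u(Z)|^2$. Hence each $h$ is entire, and

$$
|h(x+iy)|\le e^{y^2/\ell^2}\|h\|_{\mathcal H}. \tag{4}
$$

The norm is translation invariant. The space is dense in $C_0(\mathbb R)$ and contains every polynomial multiple of $\mathcal K(\cdot,x_0)$.

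Let $\psi_n=(2^nn!\sqrt\pi)^{-1/2}H_ne^{-x^2/2}$ be the orthonormal Hermite functions. They satisfy $|\psi_n|\le\pi^{-1/4}$ (Indritz, 1961). With $\beta=\operatorname{artanh}\tau$, Mehler's formula reads

$$
\sum_{n\ge0} e^{-2\beta n}\psi_n(x)\psi_n(y)=\{\pi(1-e^{-4\beta})\}^{-1/2}\exp\Big\{-\frac{\tau(x+y)^2}4-\frac{(x-y)^2}{4\tau}\Big\}.
$$

Put $s=\sigma\sqrt\tau$, and let $f$ be the density of $F=\mathcal N(0,\sigma^2)$. At $(x/s,y/s)$ the right side is a constant multiple of $f(x)f(y)\mathcal K(x,y)$; compare Rasmussen and Williams (2006, Section 4.3). Thus, for a constant $c_0>0$,

$$
\|\nu\|^2=c_0\sum_{n\ge0}e^{-2\beta n}\Big\{\int\frac{\psi_n(x/s)}{f(x)}\,d\nu\Big\}^2. \tag{5}
$$

Termwise integration is justified by Cauchy–Schwarz and $\mathcal K(x,x)=1$. In this notation $T=(2L/\beta)^{1/2}/s$.

Finally, $T_\sigma(\epsilon)$ decreases in $\sigma$, because $\tau$ does and

$$
\sigma^2\tau\beta=\frac{\ell^2}2\Big(1-\sum_{j\ge1}\frac{2\tau^{2j}}{4j^2-1}\Big).
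$$

**Lemma 1.** *If $\theta$ has $K\ge2$ distinct components, then $g$ has a complex zero. Each horizontal strip contains finitely many zeros, and each $w_k$ is bounded in the strip outside a compact set.*

*Proof.* As $\operatorname{Re}z\to+\infty$ within a strip, the term of $g$ with the largest variance dominates, with ties broken by the largest mean. At $-\infty$, ties are broken by the smallest mean. This gives the second claim. It also shows that polynomial multiples of distinct normal densities are linearly independent.

If $g$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic. It would then be a normal density, contradicting this independence. ∎

### A.2 Distributions in an MMD Ball

In Lemmas 2 and 3, $P$ is any probability measure with $\|P-F\|\le\epsilon$, and $\nu=P-F$. Note that $|\nu|\le\nu+2F$.

**Lemma 2.** *For each fixed $\delta\in(0,1/2)$,*

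$$
\sup_{|\xi|\le(1-\delta)T}|\hat\nu(\xi)|+|\nu|(\{|x|>T^2\})\le C\epsilon^c .
$$

*Proof.* Change units so that $s=1$. Then $\sigma^2=1/\tau$ and $T^2=2L/\beta$. Put $\kappa=(1-\tau)/2$, and let $P',F',\nu'$ be $P,F,\nu$ multiplied by $\sigma e^{-\kappa x^2}$. Then $F'=\mathcal N(0,1)$.

*Step 1: moments.* For a polynomial $p$ of degree at most $n$, expand $pe^{-x^2/2}$ in $\psi_0,\dots,\psi_n$. By (5) and Cauchy–Schwarz,

$$
\Big|\int p\,d\nu'\Big|\le C\epsilon e^{\beta n}\|pe^{-x^2/2}\|_{L^2(dx)} .
$$

Let $e_j$ be the orthonormal polynomials of $\mathcal N(0,1)$. Indritz's inequality gives $|e_j|\le e^{x^2/4}$, so $\int e_j^2e_k^2e^{-x^2}dx\le\sqrt{2\pi}$. With $r=\lfloor(1-\delta)T^2/4\rfloor$ we have $2r\beta\le(1-\delta)L$, and hence

$$
\Big|\int e_je_k\,d\nu'\Big|\le C\epsilon^\delta\qquad(j,k\le r). \tag{6}
$$

*Step 2: frequencies.* Set $u_j(t)=e^{-t^2/2}(it)^j/\sqrt{j!}$ and $q_t=\sum_{j<r}u_j(t)e_j$. The identities

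$$
xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1},\qquad u_j'=i\sqrt j\,u_{j-1}+i\sqrt{j+1}\,u_{j+1}
$$

give

$$
\partial_tq_t-ixq_t=i\sqrt r\,(u_re_{r-1}-u_{r-1}e_r).
$$

The numbers $|u_j(t)|^2$ are Poisson probabilities with mean $t^2$. For $|t|\le(1-\delta)T/2$ this mean is at most $(1-\delta)(r+1)$, so the Chernoff bound gives $|u_{r-1}|+|u_r|\le C\epsilon^c$. Integrating $\partial_t(e^{-itx}q_t)$ from $q_0=1$ yields, for every real $x$,

$$
|e^{itx}-q_t(x)|\le C\epsilon^c\{|e_{r-1}(x)|+|e_r(x)|\}.
$$

By (6), this difference has norm at most $C\epsilon^c$ in $L^2(P'+F')$. Hence $e^{2itx}-q_t^2$ has norm at most $C\epsilon^c$ in $L^1(P'+F')$. Also $|\int q_t^2\,d\nu'|\le Cr^2\epsilon^\delta$ by (6). For some $c_1>0$, therefore,

$$
|\widehat{\nu'}(\xi)|\le C\epsilon^{c_1}\qquad(|\xi|\le(1-\delta)T). \tag{7}
$$

*Step 3: removing the tilt.* The function $\widehat{\nu'}$ is entire, and $|\widehat{\nu'}(\xi+iy)|\le2\sigma e^{y^2/(4\kappa)}$. Take $R=\delta'T$, with a constant $\delta'\le\delta$ so small that $R^2/(4\kappa)\le c_1L/2$.

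For $|\xi|\le(1-2\delta)T$, consider the upper and lower half-discs of radius $R$ centred at $\xi$. The subharmonic function $\log|\widehat{\nu'}|$ is at most the harmonic-measure average of its bounds on the diameter and on the arc (the two-constants theorem; Ransford, 1995). At $\xi+iy$ with $|y|\le R/3$, the diameter has harmonic measure $1-(4/\pi)\arctan(|y|/R)>1/2$. Thus $|\widehat{\nu'}(\xi+iy)|\le C\epsilon^{c_1/4}$ there.

Put $Y=R/(6\kappa)$ and $\chi(x)=(\kappa/\pi)^{1/2}\int_{-Y}^Ye^{-\kappa(x-u)^2}du\in[0,1]$. Then

$$
\Big|\int\chi e^{i\xi x}d\nu\Big|\le C\int_{-Y}^Ye^{-\kappa u^2}|\widehat{\nu'}(\xi-2i\kappa u)|\,du\le C\epsilon^c .
$$

Taking $\xi=0$ and using $\nu(\mathbb R)=0$ gives

$$
\int(1-\chi)\,d|\nu|\le-\int\chi\,d\nu+2\int(1-\chi)\,dF\le C\epsilon^c,
$$

since the last integral is a Gaussian tail beyond $Y\asymp T$. These two displays bound $\hat\nu(\xi)$ for $|\xi|\le(1-2\delta)T$; replace $\delta$ by $\delta/2$. The tail bound follows in any fixed units, because $\chi\le1/2$ outside $[-Y,Y]$ and $Y=o(T^2)$. ∎

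The next proof uses the Gaussian-damped sinc kernel, as in Schmeisser and Stenger (2007).

**Lemma 3.** *Let $b(x)$ be a positive constant, or $\alpha/(|x|+B)$ with fixed $\alpha,B>0$. Let $\phi$ be holomorphic near $\{x+iy:|y|\le b(x)\}$ and bounded by $1$ on that set. For fixed $\delta\in(0,1/2)$ and $v>0$, uniformly in $\phi$,*

$$
\Big|\int\phi\,d\nu\Big|\le CT^2\int\exp\Big\{-\frac{u^2}{2(\sigma^2+v)}-(1-2\delta)Tb(u)\Big\}du+C\epsilon^c .
$$

*Proof.* Put $U=(1-2\delta)T$, $W(u)=e^{-u^2/(2v)}$ and $S(u)=W(u)\sin(Uu)/(\pi u)$. The transform of $S$ is the indicator of $[-U,U]$ convolved with a fixed normal density.

Fourier inversion and Lemma 2 bound $S*\nu$ and $W*\nu$ uniformly by $C\epsilon^c$. Splitting at $|x|=2T^2$ and using the tail bound gives the same estimate for their $L^1$ norms. In particular, $|\int(\phi*S)\,d\nu|\le C\epsilon^c$.

Next write

$$
(\phi*S)(x)=\int\phi(z)W(z-x)\frac{e^{iU(z-x)}-e^{-iU(z-x)}}{2\pi i(z-x)}\,dz .
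$$

Move the contour to $z=u-ib(u)$, and then move the term containing $e^{iU(z-x)}$ to $z=u+ib(u)$. The residue crossed contributes $\phi(x)$. Since $b$ is bounded and Lipschitz,

$$
|\phi(x)-(\phi*S)(x)|\le C\int W(u-x)\,e^{-Ub(u)}\frac{du}{b(u)} .
$$

Integrate this against $|\nu|$ over $|x|\le T^2$. The range $|u|>2T^2$ contributes at most $C\epsilon^c$. On the remaining range, $1/b(u)\le CT^2$ and $W*|\nu|\le2W*F+|W*\nu|$, which gives the stated bound. On $|x|>T^2$, use $|\phi-\phi*S|\le CT$ and Lemma 2. ∎

### A.3 Hermite Functions off the Real Axis

The following is a form of the classical Plancherel–Rotach asymptotics (Szegő, 1975, Chapter 8; see also Wang and Zhang, 2023, Lemma 2.1). We prove it because we need a growing domain.

**Lemma 4.** *There are entire functions $\Phi_n$ and positive constants $A_n\asymp n^{-1/4}$ such that $\psi_n=A_n\operatorname{Re}\Phi_n$ on $\mathbb R$ and, uniformly for $|z|\le n^{1/3}$,*

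$$
\log|\Phi_n(z)|=-\{1+o(1)\}\sqrt{2n}\,\operatorname{Im}z+o(1).
$$

*Proof.* Let $I_n(z)=\int_0^\infty t^ne^{-t^2/4+izt}dt$. Rodrigues' formula gives $H_n(x)e^{-x^2}=\pi^{-1/2}\operatorname{Re}\{(-i)^nI_n(x)\}$. We may therefore take

$$
\Phi_n(z)=(-i)^ne^{z^2/2}\frac{I_n(z)}{I_n(0)},\qquad A_n^2=\frac{\Gamma\{(n+1)/2\}}{\pi\,\Gamma(n/2+1)}.
$$

Write $z=\sqrt{2n}\sin\alpha$, so that $\alpha\to0$ uniformly. Rotating the contour to $t=\sqrt{2n}\,e^{i\alpha}u$ gives

$$
I_n(z)=(\sqrt{2n}\,e^{i\alpha})^{n+1}\exp\Big(\frac n2e^{2i\alpha}-n\Big)\int_0^\infty(ue^{1-u})^n\exp\Big\{-\frac n2e^{2i\alpha}(u-1)^2\Big\}du .
$$

Since $ue^{1-u}\le1$, dominated convergence in the variable $\sqrt n(u-1)$ shows that the last integral is asymptotic to $(\pi/n)^{1/2}$. Hence

$$
i^n\Phi_n(z)\sim\exp\{in(\alpha+\tfrac12\sin2\alpha)\}=\exp\Big\{i\int_0^z(2n-u^2)^{1/2}du\Big\}.
$$

Integrating first along the real axis and then vertically gives the claim. ∎

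### A.4 Refitting

In this subsection, $\theta$ runs through a sequence that is either constant with distinct components, or equal to $\theta_m$ with $m\to\infty$. Put $\Delta=1+\max_{j,k}|\mu_j-\mu_k|$. Lemma 5 adapts the usual first-order identifiability argument (Ho and Nguyen, 2016).

**Lemma 5.** *If $\vartheta\in\Theta^{(K)}$ and $\|G_\vartheta-G_\theta\|\to0$, then $|\vartheta-\theta|=O(\|G_\vartheta-G_\theta\|)$ after relabelling.*

*Proof.* We may pass to subsequences. Since $\mathcal H$ is dense in $C_0$, signed measures of bounded total variation whose norms tend to zero also tend to zero vaguely, after any translations.

Centre at $\mu_k$. Along a subsequence, each weighted fitted component tends vaguely to a multiple, possibly zero, of a normal law or a point mass. By linear independence, some fitted components tend to the $k$th true component, with total limiting weight $\pi_k$. No fitted component can do this for two values of $k$. The matching is therefore one-to-one, and $d=|\vartheta-\theta|\to0$.

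Suppose $\|G_\vartheta-G_\theta\|/d\to0$. Pass to a subsequence on which $(\vartheta-\theta)/d$ converges, and centre at a component where the limit is nonzero. The measures $(G_\vartheta-G_\theta)/d$ have bounded total variation, so they tend vaguely to zero. But their limit is a nontrivial combination of distinct normal densities and their first two derivatives. This contradicts the independence shown in the proof of Lemma 1. ∎

**Lemma 6.** *Let $P\le2G_\theta$ be probability measures, let $t\to0$ be positive, and suppose $\|P-G_\theta\|=o(t/\Delta^2)$. Suppose that for each $k$ there is $h_k\ge0$ with*

$$
\|h_k\|_{\mathcal H}\le1,\qquad\int h_kw_k\,d(P-G_\theta)\ge t .
$$

*Then $\inf_{\vartheta\in\Theta^{(K)}}M(\vartheta,P)\ge ct/\Delta^2$ eventually.*

*Proof.* Otherwise $M(\vartheta,P)=o(t/\Delta^2)$ along a subsequence. Write $\pi_k',F_k',w_k'$ for the quantities defined by $\vartheta$, and $\tilde\pi_k,\tilde P_k$ for those it imputes.

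Since $P=\sum_k\tilde\pi_k\tilde P_k$, we have $\|\sum_k\tilde\pi_kF_k'-G_\theta\|=o(t/\Delta^2)$. By Lemma 5, after relabelling, the imputed weights and the fitted means and variances are within $o(t/\Delta^2)$ of the true ones. Therefore

$$
\|w_k'P-w_kG_\theta\|=\|\tilde\pi_k\tilde P_k-\pi_kF_k\|=o(t).
$$

It remains to handle the fitted weights $\pi_k'$, which we have not constrained. Put $w_k^*=\pi_k'f_k/\sum_j\pi_j'f_j$. Whatever the weights, the derivative of a label probability in $\mu_j$ or $\sigma_j$ is bounded by that of $\log f_j$, and hence by $C\{1+(x-\mu_j)^2\}$. As $P\le2G_\theta$, it follows that $\int|w_k'-w_k^*|\,dP=o(t)$.

Choose $k$ to maximize $\pi_k'/\pi_k$. Then $w_k^*\ge w_k$ everywhere, so

$$
t\le\int h_kw_k^*\,dP-\int h_kw_k\,dG_\theta=o(t),
$$

a contradiction. ∎

## Appendix B. Proofs

### B.1 Two Reductions

**Upper bounds.** Since $w_kG_\theta=\pi_kF_k$,

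$$
\tilde\pi_k(\tilde P_k-F_k)=w_k(P-G_\theta)-(\tilde\pi_k-\pi_k)F_k .
$$

Suppose $|\int hw_k\,d(P_j-F_j)|\le\eta<\min_k\pi_k$ for all $j,k$, both for $h=1$ and for all $\|h\|_{\mathcal H}\le1$. Then

$$
M(\theta,P)\le\frac{2\eta}{\min_k\pi_k-\eta}. \tag{8}
$$

**Lower bounds.** Label and translate so that $F_1=\mathcal N(0,\sigma^2)$ has the largest variance. For odd $n$, set

$$
dP_1=\{1+\psi_n(x/s)\}\,dF_1,\qquad P_k=F_k\quad(k>1).
$$

Since $\psi_n$ is odd and $|\psi_n|<1$, these are probability measures, and $P=\sum_k\pi_kP_k\le2G_\theta$. By (5) and orthonormality, $\|P_1-F_1\|$ is a constant times $e^{-\beta n}$. Take the least odd $n$ making it at most $\epsilon$. Then $\sqrt{2n}/s\sim T$.

Let $z_0=x_0+ia$ be a zero of $g$, with $0<a<b\le C$ and $aT\to\infty$. Let $Q$ be a polynomial, positive on $\mathbb R$, such that the only pole of $Q/g$ in $0\le\operatorname{Im}z\le b$ is a simple pole at $z_0$. For real $\gamma$, define the nonnegative function

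$$
h(x)=\Big(\cos\gamma+\frac{x-x_0}a\sin\gamma\Big)^2Q(x)\,\mathcal K(x,x_0)\in\mathcal H .
$$

The residue of $hw_kf_1$ at $z_0$ is $e^{2i\gamma}r_k$, where $r_k\neq0$ does not depend on $\gamma$.

Put $R=T^{3/5}=o(n^{1/3})$. By Lemma 4,

$$
\int hw_k\,d(P-G_\theta)=\pi_1A_n\operatorname{Re}\int_{-R}^Rh(x)w_k(x)f_1(x)\Phi_n(x/s)\,dx+O(\|h\|_{\mathcal H}e^{-cR^2}).
$$

Apply the residue theorem on $[-R,R]\times[0,b]$, choosing $\gamma$ so that $ie^{2i\gamma}r_k\Phi_n(z_0/s)>0$. Provided $|x_0|<R$ and $|w_k|\le C$ on the top and sides, (4) and Lemma 4 give

$$
\int hw_k\,d(P-G_\theta)\ge\pi_1A_n\Big[2\pi|r_k|e^{-\{1+o(1)\}aT}-C\|h\|_{\mathcal H}\big(e^{-\{1-o(1)\}bT}+e^{-cT^{6/5}}\big)\Big]. \tag{9}
$$

### B.2 Proof of Theorem 1

**Upper bound.** Fix $0<b<a(\theta)$. By Lemma 1 and (4), the functions $hw_k$ preceding (8) are holomorphic and uniformly bounded on $|\operatorname{Im}z|\le b$. Apply Lemma 3 to each $P_j-F_j$, using $T_{\sigma_j}(\epsilon)\ge T$. It permits

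$$
\eta=CT^2e^{-(1-2\delta)bT}+C\epsilon^c .
$$

The second term is negligible, because $L\asymp T^2$. Use (8), and let $\delta\downarrow0$ and $b\uparrow a(\theta)$.

**Lower bound.** Take a zero $z_0$ at height $a=a(\theta)$. By Lemma 1 there is $b>a$ with no zero in $a<\operatorname{Im}z\le b$. Let $Q$ be the product of $(z-\zeta)(z-\bar\zeta)$ over the zeros $\zeta$ at height $a$, counted with multiplicity and omitting one copy of $z_0$.

Then $r_k$ is a nonzero constant, $\|h\|_{\mathcal H}\le C$, and Lemma 1 bounds $w_k$ on the contour. After normalizing $h$, (9) supplies the functions required by Lemma 6 with $t=e^{-\{1+o(1)\}aT}$. Since $\epsilon=o(t)$ and $\Delta$ is constant, that lemma gives the lower bound on $\underline\omega$. ∎

### B.3 Proof of Theorem 2

The quantity $\sigma T$ is unchanged when the data and bandwidth are rescaled together, so take $\sigma=1$.

**Upper bound.** Fix $\alpha\in(0,\pi/2)$, and choose $B$ with $2e^{-B^2/2}/p_0\le\frac12\cos\alpha$. To treat $P_j-F_j$, translate so that $\mu_j=0$. Then

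$$
w_k(x+iy)=\frac{w_k(x)e^{-iy(x-\mu_k)}}{\sum_lw_l(x)e^{-iy(x-\mu_l)}} .
$$

Let $|y|\le b(x)=\alpha/(|x|+B)$. Terms with $|x-\mu_l|\le|x|+B$ have argument at most $\alpha$ in absolute value. The other terms have total weight at most $e^{-B^2/2}/p_0$, because $g\ge p_0f_j$. The denominator therefore has real part at least $\frac12\cos\alpha$, and $|w_k|\le2/\cos\alpha$ uniformly over $\mathcal S$.

Apply Lemma 3 with this $b$. With $A=(1-2\delta)\alpha T$,

$$
\min_u\Big\{\frac{u^2}{2(1+v)}+\frac A{|u|+B}\Big\}\sim\frac32A^{2/3}(1+v)^{-1/3}.
$$

Splitting the integral in Lemma 3 at $|u|=T$ shows that (8) holds with

$$
\eta=\exp\big[-\{\tfrac32+o(1)\}A^{2/3}(1+v)^{-1/3}\big].
$$

Let $\delta,v\downarrow0$ and $\alpha\uparrow\pi/2$.

**Lower bound.** Take $\theta_m$ with $m=(\pi T/2)^{1/3}$. Here $w_2(z)=1/\{1+e^{-2m(z-m)}\}$ and $w_1=1-w_2$. In (9) use

$$
x_0=m,\qquad a=\frac\pi{2m},\qquad b=2a,\qquad Q=1,
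$$

so that $aT=m^2$. On the top of the rectangle, $w_k\in(0,1)$ by periodicity. On its sides, $|w_k|\le2$.

The residues of the $w_k$ at $z_0$ are $\pm1/(2m)$, so $|r_k|\ge ce^{-m^2/2}/m$. Also $\|h\|_{\mathcal H}\le Cm^2$. The main term in (9) is thus at least $e^{-\{3/2+o(1)\}m^2}$, while the errors are at most $e^{-\{2-o(1)\}m^2}$.

Lemma 6 applies with $\Delta=1+2m$ and $t=e^{-\{3/2+o(1)\}m^2}$. Since $\frac32m^2=\Omega(\epsilon)$, the proof is complete. ∎

### B.4 Proof of Proposition 1

Rescale so that $\sigma=1$, and write $\|\cdot\|_\Lambda$ for the new MMD. By the lower bound on $\Lambda$ and (1), $\|\cdot\|\le C\|\cdot\|_\Lambda$ for a suitable Gaussian bandwidth.

In this proof let $T$ be a free parameter, and take $dP_1=(1+\sin Tx)\,dF_1$. The transform of $P_1-F_1$ is bounded by $e^{-(|\xi|-T)^2/2}$. Splitting at $|\xi|=T/2$ gives $\|P_1-F_1\|_\Lambda\le Ce^{-cT}$. This is at most $\epsilon$ when $T$ is a large multiple of $L$.

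Repeat the lower bound of Section B.3 with $-ie^{iTz}$ in place of $\Phi_n(z/s)$ and $1$ in place of $A_n$. Since $\|P-G_\theta\|\le Ce^{-cT}$, Lemma 6 still applies. Every fit therefore has imputed discrepancy at least $e^{-CT^{2/3}}$ in the Gaussian MMD, and hence, up to a constant, in $\|\cdot\|_\Lambda$. ∎

### B.5 Proof of Corollary 1

A fit with $M\le\rho$ satisfies $\|P-\sum_k\tilde\pi_kF_k\|\le\rho$. This and Theorem 2 give (a). Part (c) follows from $\|P-G_\theta\|\le\epsilon$.

For (b), take $\sigma=1$. By (1), the squared distance from $G_{\theta_m}$ to any $\mathcal N(\mu,1)$ is at least

$$
E\big[\{1-|\cos(mZ/\ell)|\}^2e^{-Z^2/\ell^2}\big].
$$

This is bounded below as $m\to\infty$, and is of order $m^4$ as $m\to0$.

The distribution in the lower bound of Section B.3 thus has a gap bounded away from zero. Correctness on it forces $\rho\ge e^{-\{1+o(1)\}\Omega}$.

Now take $P=G_{\theta_m}$ with $m^2=e^{-(1+\delta/2)\Omega}$. Its gap exceeds $e^{-(1+\delta)\Omega}$. But $\|P-\mathcal N(m,1)\|\le Cm^2<\rho$, so the rule returns $1$. ∎

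### B.6 Proof of Theorem 3

Because $\tanh$ is not rational, the functions

$$
1,\ x,\ \dots,\ x^{J-1},\ x\tanh mx,\ x^3\tanh mx
$$

are linearly independent in $L^2[0,1]$. Let $u$ be the residual of the last function after projection onto the others, extended by zero. For small $\eta>0$, let $P_2$ have density $f_2+\eta u$, and let $P_1$ be its reflection.

The measure $\nu=P-G_\theta$ is even and compactly supported, and its moments of order below $J$ vanish. The label probabilities are $\frac12(1\mp\tanh mx)$. Parity and the choice of $u$ give

$$
\int x^jw_k\,d\nu=0\quad(j=0,1,2),\qquad\int x^3w_k\,d\nu\ne0. \tag{10}
$$

**Proof of part (a).** Let $d$ be the distance from $\vartheta$ to the nearer labelling of $\theta$. The scores at $\theta$ are combinations of the functions $x^jw_k$ with $j\le2$. By (10), smoothness and compactness, $\int\log(g_\vartheta/g_\theta)\,d\nu\le C\eta d^2$ on $\Theta_0$.

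Pinsker's inequality and Lemma 5 give $\mathrm{KL}(G_\theta\mid G_\vartheta)\ge cd^2$ on $\Theta_0$. Hence

$$
\int\log(g_\vartheta/g_\theta)\,dP\le-(c-C\eta)d^2,
$$

and it suffices to fix $\eta<c/C$.

**Proof of part (b).** Suppose a signed measure has all moments finite and its first nonzero moment has order $j$. By (1), Taylor's theorem and dominated convergence, its norm is of exact order $\ell^{-j}$.

This gives $\|P_k-F_k\|=O(\ell^{-J})$. By (10), $\tilde\pi_k=1/2$ and $\tilde P_k-F_k=2w_k\nu$, whose norm is of order $\ell^{-3}$.

The law $P$ is symmetric with fourth cumulant $-2m^4$. Its distance from the normal law with the same mean and variance is therefore of order $\ell^{-4}$. No normal law $F$ achieves a smaller order. Indeed, $|\hat F(2\xi)|=|\hat F(\xi)|^4$, so

$$
\big||\hat P(2\xi)|-|\hat P(\xi)|^4\big|\le|(\hat P-\hat F)(2\xi)|+4|(\hat P-\hat F)(\xi)| .
$$

The left side is asymptotic to $m^4\xi^4$ as $\xi\to0$. Squaring, integrating over $|\xi|\le1/\ell$ and using (1) gives $\|P-F\|\ge c\ell^{-4}$.

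**Proof of part (c).** By part (a) and the uniform law of large numbers on $\Theta_0$, the two-component fit converges to $\theta$ up to relabelling. The one-component fit converges to the moment-matched normal law.

Couple the labels drawn from the fitted model and from $\theta$ through common uniform variables. The fraction that differ tends to zero in probability. The law of large numbers in $\mathcal H$ then shows that each estimated discrepancy converges to its population value.

For large $\ell$, the calculations in part (b) imply that, with probability tending to one, both discrepancies at $K=2$ exceed the single discrepancy $\hat D$ at $K=1$. On that event, for every $\rho\ge0$ and $\lambda>0$,

$$
\mathcal R_2\ge N\max(0,\hat D-\rho)+2\lambda>\mathcal R_1 .\qquad∎
$$
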